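# A Storage–Query Tradeoff for Minimizing a Convex Quadratic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gradient queries needed to minimize $f_{A,b}(x)=\frac12x^\top Ax-\langle b,x\rangle$ on $\mathbb R^d$ when the algorithm may first inspect all of $A$ and retain $S$ bits about it, for example a preconditioner. We give an explicit distribution of instances with condition number at most $\kappa$ on which every randomized algorithm needs on the order of
$$\min\Big\{d,\ \frac{\log(1/\epsilon)}{\kappa^{-1/2}+S/d^2}\Big\}$$
queries to reach relative error $\epsilon$. We also give an algorithm that attains this bound on the same distribution, up to logarithmic factors, for every $S$. As a special case, the $\Omega(\sqrt\kappa)$ lower bound of Simchowitz (2018) holds against algorithms with $d^2/\sqrt\kappa$ bits of arbitrary advice. It does so in every dimension $d\ge5\sqrt\kappa$, and the algorithm succeeds with probability at most $e^{-d}$. The proof is a volume comparison. We shrink the Schur complement that the queries leave hidden, and observe that this makes every accurately solved right-hand side exponentially more likely.

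## 1 Introduction

Let $A\succ0$, and let $x_\star=A^{-1}b$ be the minimizer of $f_{A,b}$. Once $b$ is known, a gradient of $f_{A,b}$ carries the same information as a product with $A$. When $\operatorname{cond}(A)\le\kappa$, the conjugate gradient method (CG) offers two guarantees.

- **Linear convergence.** Relative error $\epsilon$ is reached after $O(\sqrt\kappa\log(1/\epsilon))$ products.
- **Finite termination.** The minimizer is found after $d$ products.

Simchowitz [15] proved that randomized algorithms need $\Omega(\sqrt\kappa)$ products to reach a small constant error. His theorem bounds the success probability by $e^{-d^c}$. It requires a large dimension, which is polynomial in $\kappa$ under a conjecture. Recent work [7, 14] obtains the full rate $\Omega(\sqrt\kappa\log(1/\epsilon))$ in polynomial dimension.

All these bounds concern an algorithm that starts with no knowledge of $A$. In applications, one often studies $A$ in advance and stores a preconditioner, such as an incomplete factorization, a multigrid hierarchy or a trained network. This raises a question that the known bounds leave open: how large must the stored object be before it improves on CG?

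In this work we allow the stored object to be any string of $S$ bits computed from $A$. We prove three things.

1. The advice adds at most $O(S/d^2)$ to the exponential rate of convergence. In particular, $o(d^2/\sqrt\kappa)$ bits do not improve even the leading constant of CG.
2. The term $S/d^2$ is correct for our distribution, up to logarithmic factors, for every $S$.
3. Without advice, beating the CG guarantee by a large factor $R$ with $o(d)$ queries has optimal worst-case success probability $R^{-(1+o(1))d}$.

The first statement does not follow by guessing the advice, which costs a factor $2^{-S}$ in success probability. At constant accuracy, that argument cannot go beyond $S=O(d)$, because the solution itself can then be guessed.

### 1.1 Proof Ideas and Organization

After $t$ queries, the unknown part of $A$ is a Schur complement $H$ of order $m=d-t$. Replacing $H$ by $sH$, with $s<1$, changes no answer of the oracle. However the queries were chosen, this map multiplies Lebesgue measure by exactly $s^{m(m+1)/2}$.

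We draw $k$ right-hand sides from $\mathcal N(0,A)$. Shrinking $H$ increases the normalizing factor of their density by $s^{-mk/2}$. The exponent of the density changes only through the part of the solutions that lies outside the queried subspace. So if all $k$ systems have been solved to accuracy $\epsilon$, we can take $s=\epsilon^2$ at little cost. Successful instances are then mapped to much more likely ones, and hence they are rare.

We choose the law of $A$ so that the shrunken matrices have small total weight. The resulting bound decays like $\epsilon^{mk}$ and stays useful for $t\approx d/2$. A solver that makes $T$ queries can be run on $k\approx d/(2T)$ right-hand sides with the same advice. The advice must therefore supply about $(d^2/T)\log(1/\epsilon)$ bits, unless $T$ is already as large as CG requires.

**Organization.** Section 2 states the results and discusses earlier work. Section 3 derives the theorems from three propositions, which are proved in Sections 4, 5 and 6.

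### 1.2 Notation

We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices, with Lebesgue measure $dA$ on the entries on and below the diagonal. For $\kappa>1$, put
$$\mathcal A_\kappa=\{A\in\mathbb S^d: I\preceq A\preceq\kappa I\},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $\kappa\ge4$ we have $2/\sqrt\kappa\le\log(1/\rho)\le4/\sqrt\kappa$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. The relative error of $\hat x$ is
$$\operatorname{err}(\hat x)=\frac{\|\hat x-x_\star\|_A}{\|x_\star\|_A}=\left(\frac{f_{A,b}(\hat x)-f_{A,b}(x_\star)}{f_{A,b}(0)-f_{A,b}(x_\star)}\right)^{1/2}.$$
With $T$ queries, CG attains $\operatorname{err}\le2\rho^T$ on $\mathcal A_\kappa$ [11].

Eigenvalues $\lambda_1\le\dots\le\lambda_d$ are listed in increasing order, and $\Delta(\lambda)=\prod_{i<j}|\lambda_j-\lambda_i|$. The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ refer to universal constants.

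## 2 Main Results

**Definition (algorithm with advice).** An *$(S,T)$-algorithm* has a random seed $\xi$, independent of the instance, and works in two phases.

1. A preprocessor sees $A$ and $\xi$, and writes a string $\sigma\in\{0,1\}^S$.
2. A solver receives $\sigma$, $\xi$ and $b$. It makes $T$ adaptive exact queries $v\mapsto Av$ and returns $\hat x\in\mathbb R^d$.

Both phases may be arbitrary Borel maps. The case $S=0$ is the model of [15].

**Definition (hard distributions).** For $1\le m\le d-1$, let $\mathcal D_m$ be the following law of $(A,b)$. The matrix $A$ has density proportional to $\det(A)^{-m-1/2}$ on $\mathcal A_\kappa$, and $b\mid A\sim\mathcal N(0,A)$. We write $\mathcal D=\mathcal D_{\lceil d/2\rceil}$.

For even $d$, the law of $A$ under $\mathcal D$ is the usual $GL_d$-invariant measure on positive definite matrices, restricted to $\mathcal A_\kappa$. The distribution $\mathcal D$ does not depend on $S$, $T$ or $\epsilon$.

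**Theorem 2.1 (Main Theorem: lower bound with advice).** *Let $\kappa>1$ and $T+1\le d/2$. Put*
$$\gamma=\log\frac1\rho+\frac{4S}{d^2},\qquad k=\Big\lfloor\frac d{2(T+1)}\Big\rfloor .$$
*For every $(S,T)$-algorithm and every $\epsilon\in(0,1)$,*
$$\mathbb P_{\mathcal D,\xi}\big[\operatorname{err}(\hat x)\le\epsilon\big]\le\Big(1152\,\epsilon\,e^{\gamma(1+1/k)(T+1)}\Big)^{\lceil d/2\rceil}.$$

**Remark (the leading constant).** Suppose that $\epsilon\to0$, $T+1=o(d)$ and $S=o(d^2\log(1/\rho))$. Then even success probability $2^{-d}$ requires
$$T+1\ge(1-o(1))\frac{\log(1/\epsilon)}{\log(1/\rho)}.$$
CG attains this with no advice.

The next statement has the form of the main theorem of [15], and contains it.

**Corollary 2.2.** *There is a universal $c>0$ with the following property. Let $\kappa\ge4$, $d\ge5\sqrt\kappa$, $T\le\sqrt\kappa$ and $S\le d^2/\sqrt\kappa$. Every $(S,T)$-algorithm satisfies*
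$$\mathbb P_{\mathcal D,\xi}\Big[\|\hat x-x_\star\|^2\le c\|x_\star\|^2\ \text{ or }\ f_{A,b}(\hat x)-f_{A,b}(x_\star)\le c\,\frac{\|A\|\,\|x_\star\|^2}{\kappa}\Big]\le e^{-d}.$$

Taking $\kappa=T^2$ shows that the condition-free rate $\Omega(\|A\|\|x_\star\|^2/T^2)$ survives $d^2/T$ bits of advice.

Our second theorem shows that the dependence on $S$ is correct. Let $Q(S,\epsilon)$ be the least $T$ for which some $(S,T)$-algorithm attains $\operatorname{err}\le\epsilon$ with probability at least $2/3$ under $\mathcal D$.

**Theorem 2.3 (the tradeoff).** *Let $d\ge2$, $\kappa\ge4$ and $0<\epsilon\le10^{-7}$. Put*
$$\Psi=\min\Big\{d,\ \frac{\log(1/\epsilon)}{\kappa^{-1/2}+S/d^2}\Big\}.$$
*For every $S\ge0$,*
$$\Psi/16-1\le Q(S,\epsilon)\le C\,\Psi\log^3(d\kappa).$$
*If $S\le d^2/\sqrt\kappa$ or $S\ge2d^2\log_2(3\kappa)$, then $C\Psi$ queries suffice for every $A\in\mathcal A_\kappa$ and every $b$.*

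**Remark (worst case and average case).** The lower bound holds in the worst case for every $S$. In the two ranges just named, it is the worst-case complexity up to constants. Between them, our upper bound is only for $\mathcal D$, and we do not know whether other matrices are harder.

Finally, we determine how unlikely it is to outperform CG. Let $p^*(T,\epsilon)$ be the supremum, over $(0,T)$-algorithms, of $\inf\mathbb P_\xi[\operatorname{err}(\hat x)\le\epsilon]$. The infimum is over $A\in\mathcal A_\kappa$ and $b\ne0$.

**Theorem 2.4 (optimal success probability).** *If $\kappa\ge4$, $3\sqrt\kappa\le T\le d-2$ and $0<\epsilon\le\rho^T$, then*
$$C^{-d}\big(\epsilon/\rho^T\big)^{d}\le p^*(T,\epsilon)\le C^{d}\big(\epsilon/\rho^T\big)^{d-T-1}.$$

### 2.1 Related Work

**Lower Bounds for Quadratic Minimization.** The deterministic theory is due to Nemirovski and Yudin [13], and our starting point is the randomized bound of [15]. Braverman, Hazan, Simchowitz and Woodworth [2] proved a bound of $\tilde\Omega(d)$ when $\kappa\approx d^2$. Dereziński, Epperly and Meyer [7] proved $\Omega(\sqrt\kappa\log(1/\epsilon))$, building on the block Krylov reduction of Chewi et al. [5]. Shamir [14] gave a short proof that needs dimension only quadratic in the number of queries. The bound is stated with the sharp constant $1/2$ in [8], and Chen et al. [4] treat general spectra.

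The results of [4, 7, 8, 14] are stated for constant success probability and without advice. The advice-free rate is therefore not our contribution. What we add is the dependence on $S$, the matching algorithm, and the exponent of the success probability.

**Hidden Blocks.** The idea of rotating adaptive queries into a fixed position appears in [16]. In [2] it is used to isolate a Schur complement of a Wishart matrix. Lemma 4.1 uses the same coordinates for Lebesgue measure. Our argument needs no description of the posterior law of the hidden block.

**Lower Bounds with Preprocessing.** Tradeoffs between advice and queries are classical for inverting permutations [17] and for systematic data structures [10, 3]. Those models reveal one table entry per query, whereas ours reveals $d$ exact real numbers. The reduction from advice to many instances in Section 3 is a known technique. See Chung, Guo, Liu and Qian [6] and the references there.

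**Randomized Preconditioning.** Our algorithm combines a Chebyshev filter with a Nyström preconditioner of the kind studied by Frangella, Tropp and Udell [9]. Its analysis uses a bound of Halko, Martinsson and Tropp [12]. These ingredients are standard. Their role here is to show that, on $\mathcal D$, storing one small core matrix nearly attains the lower bound.

## 3 Proof Roadmap

Fix $1\le m\le d-1$ and put $t=d-m$. By Weyl's integration formula [1], a function of the spectrum satisfies
$$\int g\,dA=c_d\int_{\lambda_1<\dots<\lambda_d}g(\lambda)\,\Delta(\lambda)\,d\lambda,$$
where $c_d$ depends only on $d$. So the eigenvalues under $\mathcal D_m$ have density $w/Z$, where
$$w(\lambda)=\Delta(\lambda)\prod_i\lambda_i^{-m-1/2},\qquad Z=\int_{1<\lambda_1<\dots<\lambda_d<\kappa}w(\lambda)\,d\lambda.$$

We use the following case of Selberg's integral [1, Section 2.5]. For integers $0\le N\le n$,
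$$J(N,n):=\int_{0<u_{N+1}<\dots<u_n<1}\Delta(u)\prod_ju_j^{N-1/2}\,du=\prod_{j=N+1}^n\frac1{j-\frac12}\prod_{N<i<j\le n}\frac{j-i}{i+j-1}.\tag{1}$$
Write $J_n=J(0,n)$ and $\zeta=1-1/\kappa$, and define
$$Z^*=\kappa^{t^2/2}\,\zeta^{(m^2+t^2+d)/2}\,J_mJ_t .$$

The first proposition shows that the ratio $Z^*/Z$ controls every adaptive algorithm.

**Proposition 3.1 (volume comparison).** *Draw $A$ as in $\mathcal D_m$. Given $A$, draw $b_1,\dots,b_k$ independently from $\mathcal N(0,A)$, and put $x_i=A^{-1}b_i$. A deterministic algorithm sees $b_1,\dots,b_k$ and makes at most $t$ adaptive queries, whose span is $\mathcal V$. For $\epsilon\in(0,1)$,*
$$\mathbb P\Big[\sum_{i}\min_{v\in\mathcal V}\|x_i-v\|_A^2\le\epsilon^2\sum_i\|x_i\|_A^2\Big]\le\frac{Z^*}Z\big(2^{d/2}\epsilon^m\big)^k .$$

The second proposition is where the rate of CG appears.

**Proposition 3.2 (normalizing constant).** *For every $\kappa>1$, we have $Z^*/Z\le24^d\rho^{-mt}$.*

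The third proposition supplies the algorithm. Put $N_0=(d^2/\sqrt\kappa+6d)^{1/2}$ and $L=\log(d\kappa)$.

**Proposition 3.3 (a compact preconditioner).** *There is a universal $C_1$ with the following property. Let $\kappa\ge4$ and $0<\epsilon\le1/2$, and let $N$ be an integer with $N_0\le N\le d/4$. Some algorithm with at most $C_1N^2L$ bits of advice and $O((d/N)^2L^2\log(1/\epsilon))$ queries attains $\operatorname{err}\le\epsilon$ with probability at least $2/3$ under $\mathcal D$.*

We also need a standard conversion between norms.

**Lemma 3.4.** *Let $A\in\mathcal A_\kappa$ and $\ell=\lceil\sqrt\kappa/2\rceil$. From any $\hat x$, one can compute with $\ell$ queries a point $\hat x'$ such that $\|\hat x'-x_\star\|_A\le\|\hat x-x_\star\|$.*

*Proof.* Let $\mathsf C_{2\ell+1}$ be the Chebyshev polynomial of degree $2\ell+1$. The identity
$$q(\kappa y^2)=(-1)^\ell\,\frac{\mathsf C_{2\ell+1}(y)}{(2\ell+1)y}$$
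defines a polynomial $q$ of degree $\ell$. It satisfies $q(0)=1$, and $\lambda q(\lambda)^2\le\kappa/(2\ell+1)^2\le1$ on $[0,\kappa]$. Write $q(\lambda)=1+\lambda r(\lambda)$ and set $\hat x'=\hat x+r(A)(A\hat x-b)$. This takes $\ell$ queries, and $\hat x'-x_\star=q(A)(\hat x-x_\star)$. ∎

Note that $\ell\le\sqrt\kappa$ when $\kappa\ge4$. We can now prove the results of Section 2.

*Proof of Theorem 2.1.* Condition on the seed, so that both phases are deterministic. Take $m=\lceil d/2\rceil$ and $t=\lfloor d/2\rfloor$. For a fixed string $\sigma$, let $p_\sigma(A)$ be the probability over $b\sim\mathcal N(0,A)$ that the solver, given $\sigma$, attains $\operatorname{err}\le\epsilon$. By Jensen's inequality,
$$\mathbb P[\operatorname{err}\le\epsilon]^k=\big(\mathbb E\,p_{\sigma(A)}(A)\big)^k\le\mathbb E\,p_{\sigma(A)}(A)^k\le\sum_{\sigma\in\{0,1\}^S}\mathbb E\,p_\sigma(A)^k .$$

For fixed $\sigma$, run the solver on each of $b_1,\dots,b_k$ and then query its $k$ outputs. This procedure uses no advice and makes $k(T+1)\le t$ queries. All $k$ runs succeed with probability $\mathbb E\,p_\sigma(A)^k$, and in that case the event of Proposition 3.1 occurs. Propositions 3.1 and 3.2 give
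$$\mathbb P[\operatorname{err}\le\epsilon]\le2^{d/2}\epsilon^m\big(2^S24^d\rho^{-mt}\big)^{1/k}\le\Big(2\cdot24^2\,\epsilon\,\exp\Big[\frac tk\Big(\log\frac1\rho+\frac{S\log2}{mt}\Big)\Big]\Big)^m,$$
where we used $d\le2m$. Finally, $t\le(k+1)(T+1)$, and $mt\ge2d^2/9$ gives $(\log2)/(mt)\le4/d^2$. ∎

*Proof of Corollary 2.2.* Since $I\preceq A\preceq\kappa I$, either event implies $\|\hat x-x_\star\|\le\sqrt{2c}\,\|x_\star\|_A$. Lemma 3.4 then gives an $(S,T+\ell)$-algorithm with $\operatorname{err}\le\sqrt{2c}$. We have $T+\ell+1\le\frac52\sqrt\kappa\le d/2$ and $\gamma\le8/\sqrt\kappa$. Theorem 2.1 bounds the probability by $(1152\sqrt{2c}\,e^{40})^{\lceil d/2\rceil}$, which is at most $e^{-d}$ for small $c$. ∎

*Proof of Theorem 2.3.* **Lower bound.** Let $T=Q(S,\epsilon)$. If $T+1>d/2$ there is nothing to prove. Otherwise Theorem 2.1 gives
$$2\gamma(T+1)\ge\log\frac1{1728\,\epsilon}\ge\frac12\log\frac1\epsilon .$$
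Since $\gamma\le4(\kappa^{-1/2}+S/d^2)$, we get $T+1\ge\Psi/16$.

**Upper bound.** We can always use $d$ queries, and for $S\le d^2/\sqrt\kappa$ we use CG. Two ranges remain.

First let $S\ge2d^2\log_2(3\kappa)$, and put $\eta=2^{-S/(2d^2)}$. The operator-norm unit ball of $\mathbb S^d$ has an $(\eta/\kappa)$-net of size at most $(3\kappa/\eta)^{d^2}\le2^S$. The advice names a net point $M$ nearest to $A^{-1}$, so that $\|I-A^{1/2}MA^{1/2}\|\le\eta$. Iterate $x\leftarrow x+M(b-Ax)$ from $x=0$. The first step needs no query, so $T$ queries give $\operatorname{err}\le\eta^{T+1}$. Hence $T=\lfloor2d^2\log_2(1/\epsilon)/S\rfloor$ suffices.

Now let $d^2/\sqrt\kappa<S<2d^2\log_2(3\kappa)$. It is enough to use $O(L^3d^2\log(1/\epsilon)/S)$ queries. Set
$$N=\min\big\{\lfloor\sqrt{S/(C_1L)}\rfloor,\ \lfloor d/4\rfloor\big\}.$$
Whichever term attains the minimum, $S\lesssim L(N+1)^2$. If $N\ge N_0$, Proposition 3.3 gives the claim. If $N<N_0$, then $S\lesssim LN_0^2\lesssim Ld^2/\min\{d,\sqrt\kappa\}$. In this case CG is good enough, since it uses $O(\min\{d,\sqrt\kappa\}\log(1/\epsilon))$ queries. ∎

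*Proof of Theorem 2.4.* For the upper bound, fix the seed and query the output. Apply Propositions 3.1 and 3.2 with $k=1$, $t=T+1$ and $m=d-T-1$. The success probability under $\mathcal D_m$ is at most $(24\sqrt2)^d(\epsilon\rho^{-T-1})^m$, and $\rho\ge1/3$.

For the lower bound, run CG for $T_1=T-\ell\ge2\sqrt\kappa$ steps, and call the result $z$. It is an $A$-orthogonal projection of $x_\star$ with $\operatorname{err}(z)\le2\rho^{T_1}\le1/2$. So the known number $r=\sqrt{b^\top z}=\|z\|_A$ lies between $\|x_\star\|_A/2$ and $\|x_\star\|_A$, and $\|z-x_\star\|\le4\rho^{T_1}r$.

Draw a uniform point from the Euclidean ball of radius $5\rho^{T_1}r$ about $z$. This ball contains the ball of radius $\epsilon r$ about $x_\star$. The point lands in the smaller ball with probability
$$\big(\epsilon/(5\rho^{T_1})\big)^d\ge(5e^4)^{-d}(\epsilon/\rho^T)^d .$$
When it does, Lemma 3.4 gives $\operatorname{err}\le\epsilon$ with the remaining $\ell$ queries. ∎

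## 4 Shrinking the Hidden Block: Proof of Proposition 3.1

By Gram–Schmidt and padding, we may assume that the algorithm makes exactly $t$ orthonormal queries $v_1,\dots,v_t$. This can only enlarge $\mathcal V$. We extend its query rule, in any Borel way, to all possible answers, so that it runs on every $A\in\mathbb S^d$.

### 4.1 The shrinking map

Fix $B=[b_1,\dots,b_k]$, so that $V=[v_1,\dots,v_t]$ is a function of $A$. For $A\succ0$ and $0<s\le1$, define
$$G=V(V^\top AV)^{-1}V^\top,\qquad A_0=AGA,\qquad A_s=sA+(1-s)A_0 .$$

**Lemma 4.1.** *The map $A\mapsto A_s$ is a Borel bijection of the positive definite cone, and it multiplies Lebesgue measure by $s^{m(m+1)/2}$. Moreover,*
$$\det A_s=s^m\det A,\qquad A_s^{-1}=G+s^{-1}(A^{-1}-G).\tag{2}$$
*If $A\in\mathcal A_\kappa$, then the ordered spectrum of $A_s$ lies in*
$$\mathcal R_s=\{\lambda_1\le\dots\le\lambda_d:\ \lambda_1,\dots,\lambda_m\in[s,s\kappa],\ \ \lambda_{m+1},\dots,\lambda_d\in[1,\kappa]\}.$$

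*Proof.* Let the columns of $W_i$ be an orthonormal basis of $\{v_1,\dots,v_i\}^\perp$, chosen as a Borel function of $v_1,\dots,v_i$, with $W_0=I$. Put
$$K_i=W_i^\top AW_i\in\mathbb S^{d-i},\qquad y_i=[v_i\ \,W_i]^\top Av_i\in\mathbb R^{d-i+1}.$$
The vectors $y_1,\dots,y_i$ determine the first $i$ answers. Indeed, the missing coordinates $v_j^\top Av_i$, for $j<i$, are known from earlier answers by symmetry.

For fixed $y_1,\dots,y_{i-1}$, we therefore have $[v_i\ W_i]=W_{i-1}O$ with a fixed orthogonal matrix $O$. The pair $(y_i,K_i)$ lists the entries of $O^\top K_{i-1}O$. So $K_{i-1}\mapsto(y_i,K_i)$ is a linear bijection that preserves Lebesgue measure. By induction and Fubini's theorem, $A\mapsto(y,K_t)$ is a measure-preserving Borel bijection, where $y=(y_1,\dots,y_t)$.

Write $A$ in blocks $A_{ij}$ with respect to the basis $[V\ W_t]$, so that $A_{22}=K_t$. The basis and the other three blocks are functions of $y$. On the positive definite cone, we may therefore replace the coordinate $K_t$ by
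$$H=K_t-A_{21}A_{11}^{-1}A_{12}$$
without changing the measure. The cone becomes $\{A_{11}\succ0,\ H\succ0\}$. We have $A=A_0+W_tHW_t^\top$, where $A_0$ depends only on $y$. Thus $A\mapsto A_s$ is the map $(y,H)\mapsto(y,sH)$. This proves the first claim, and (2) follows from the block formulas for the determinant and the inverse.

Let $A\in\mathcal A_\kappa$. Since $0\preceq A_0\preceq A$, we have $sI\preceq A_s\preceq\kappa I$. As a quadratic form, $A_s$ equals $A$ on the $t$-dimensional space $\mathcal V$, and it equals $sA$ on the $m$-dimensional space $\ker A_0$. The Courant–Fischer theorem gives $\lambda_{m+1}(A_s)\ge1$ and $\lambda_m(A_s)\le s\kappa$. ∎

### 4.2 The weight of the shrunken matrices

Let $\nu_n$ be the probability measure on $\{0<u_1<\dots<u_n<1\}$ with density $\Delta(u)\prod_ju_j^{-1/2}/J_n$. On $\mathcal R_s$, introduce coordinates $u\in[0,1]^t$ and $u'\in[0,1]^m$ by
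$$\lambda_{m+j}=1+(\kappa-1)u_j,\qquad \frac s{\lambda_{m+1-j}}=\frac1\kappa+\zeta u_j'.\tag{3}$$

**Lemma 4.2.** *For $0<s\le1$, the following inequality of measures holds on $\mathcal R_s$:*
$$s^{m^2/2}\,w(\lambda)\,d\lambda\le Z^*\,\nu_t(du)\,\nu_m(du').$$
*In particular, $s^{m^2/2}\int_{\mathcal R_s}w\,d\lambda\le Z^*$.*

*Proof.* For $i\le m<j$, bound $\lambda_j-\lambda_i$ by $\lambda_j$. This gives
$$w(\lambda)\le\Big[\Delta(\lambda_1,\dots,\lambda_m)\prod_{i\le m}\lambda_i^{-m-1/2}\Big]\Big[\Delta(\lambda_{m+1},\dots,\lambda_d)\prod_{j>m}\lambda_j^{-1/2}\Big].$$
We treat each bracket together with its differentials. Since $\lambda_{m+j}\ge\kappa u_j$, the second is at most $\kappa^{t^2/2}\zeta^{t(t+1)/2}J_t\,\nu_t(du)$.

In the first, substitute $r_j=s/\lambda_{m+1-j}$. It becomes $s^{-m^2/2}\Delta(r)\prod_jr_j^{-1/2}\,dr$. Since $r_j\ge u_j'$, this is at most $s^{-m^2/2}\zeta^{m(m+1)/2}J_m\,\nu_m(du')$. Multiplying the two bounds proves the lemma. ∎

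### 4.3 Concluding the proof

Put $\alpha=m+(k+1)/2$. On $\mathcal A_\kappa\times\mathbb R^{d\times k}$, the joint density of $(A,B)$ is
$$\frac{(2\pi)^{-kd/2}}{c_dZ}\,\det(A)^{-\alpha}\exp\big(-\tfrac12\operatorname{tr}B^\top A^{-1}B\big).$$
The $A$-orthogonal projection of $x_i$ onto $\mathcal V$ is $Gb_i$. So the event $\mathcal E$ of the proposition is
$$\operatorname{tr}B^\top(A^{-1}-G)B\le\epsilon^2\operatorname{tr}B^\top A^{-1}B .$$
Take $s=\epsilon^2$. By (2) and $G\preceq A^{-1}$, on $\mathcal E$ we have $\operatorname{tr}B^\top A_s^{-1}B\le2\operatorname{tr}B^\top A^{-1}B$. Hence, on $\mathcal E$,
$$\det(A)^{-\alpha}e^{-\frac12\operatorname{tr}B^\top A^{-1}B}\le s^{m\alpha}\det(A_s)^{-\alpha}e^{-\frac14\operatorname{tr}B^\top A_s^{-1}B}.$$

For each fixed $B$, change variables to $X=A_s$ by Lemma 4.1. Then enlarge the domain to all $X$ with spectrum in $\mathcal R_s$. The new domain depends on neither $B$ nor the algorithm, so we may integrate over $B$ first. Since $m\alpha-m(m+1)/2=(m^2+mk)/2$,
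$$
\begin{aligned}
\mathbb P[\mathcal E]&\le\frac{s^{(m^2+mk)/2}}{c_dZ}\int_{\lambda(X)\in\mathcal R_s}\det(X)^{-\alpha}\int(2\pi)^{-kd/2}e^{-\frac14\operatorname{tr}B^\top X^{-1}B}\,dB\,dX\\
&=2^{kd/2}s^{mk/2}\cdot\frac{s^{m^2/2}}Z\int_{\mathcal R_s}w\,d\lambda .
\end{aligned}
$$
By Lemma 4.2, this is at most $2^{kd/2}\epsilon^{mk}Z^*/Z$. ∎

## 5 The Normalizing Constant: Proof of Proposition 3.2

We need a lower bound on $Z$ that loses only a factor $C^d$, uniformly in $\kappa$. To obtain it, we express $w$ through a determinant of orthonormal functions and apply the inequalities of Hadamard and Jensen.

### 5.1 An orthonormal system

Let $a=(\kappa-1)/4$. Let $z=e^{i\theta}$ with $\theta\in[0,\pi]$, and put $d\omega=d\theta/\pi$. Parametrize $[1,\kappa]$ by
$$\lambda=\frac{\kappa+1}2-a(z+z^{-1})=\frac a\rho(1-\rho z)(1-\rho/z).$$
Since $a(1-\rho^2)/\rho=\sqrt\kappa$, the Poisson kernel at $\rho$ is
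$$P=\frac{1-\rho^2}{|1-\rho z|^2}=\frac{\sqrt\kappa}\lambda .$$
Put $\beta(z)=(z-\rho)/(1-\rho z)$, and write $\beta(e^{i\theta})=e^{i\vartheta}$ with $\vartheta\in[0,\pi]$. Then $d\vartheta=P\,d\theta$ and $\sin\vartheta=P\sin\theta$.

We use the classical Takenaka–Malmquist functions
$$g_j=z^j\quad(1\le j<t),\qquad h_j=z^t\,\frac{\sqrt{1-\rho^2}}{1-\rho z}\,\beta(z)^{j-1}\quad(1\le j\le m).$$
They are orthonormal on the unit circle. Indeed, the $h_j$ contain only frequencies at least $t$, and for $j\ge i$ the Poisson formula gives $\langle h_j,h_i\rangle=\beta(\rho)^{j-i}=\delta_{ij}$. All of them have real Taylor coefficients and vanish at $0$. Hence the $d$ functions
$$1,\qquad\sqrt2\operatorname{Re}g_j,\qquad\sqrt2\operatorname{Re}h_j$$
are orthonormal in $L^2(\omega)$. Call them $\varphi_1,\dots,\varphi_d$, in this order. Then $\varphi_i^2\le2$ for $i\le t$, and $\varphi_i^2\le2P$ for $i>t$.

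The function $\sqrt2\operatorname{Re}g_j$ is a polynomial of degree $j$ in $\lambda$. Its leading coefficient has modulus $2^{-1/2}a^{-j}$.

The function $\sqrt2\operatorname{Re}h_j=(h_j(z)+h_j(1/z))/\sqrt2$ is rational in $\lambda$. It has a pole of order $j$ at $\lambda=0$, a pole of order at most $t-1$ at infinity, and no other pole. As $z\to1/\rho$, we have $1-\rho z\sim\lambda/\sqrt\kappa$ and $z-\rho\to\sqrt\kappa/a$. So its coefficient of $\lambda^{-j}$ is $2^{-1/2}\rho^{1/2-t}\kappa^{1/4}(\kappa/a)^{j-1/2}$.

The $\varphi_i$ are therefore triangular combinations of $1,\lambda,\dots,\lambda^{t-1},\lambda^{-1},\dots,\lambda^{-m}$. It follows that $D=\det[\varphi_j(\theta_i)]$ satisfies
$$|D|=\Gamma\,\Delta(\lambda)\prod_i\lambda_i^{-m},\qquad\Gamma=2^{-(d-1)/2}\,a^{-t(t-1)/2}\,\rho^{m/2-mt}\,\kappa^{m/4}\,(\kappa/a)^{m^2/2}.\tag{4}$$

### 5.2 Lower bound on $Z$

Since $d\lambda=2\pi a\sin\theta\,d\omega$, equation (4) gives
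$$\Gamma Z=\int_{\theta_1<\dots<\theta_d}|D|\prod_i\frac{2\pi a\sin\theta_i}{\sqrt{\lambda_i}}\,d\omega^{\otimes d}.$$
By Hadamard's inequality, $|D|\le\prod_i(2d\max\{1,P(\theta_i)\})^{1/2}$. Therefore
$$\Gamma Z\ge\int_{\theta_1<\dots<\theta_d}D^2\prod_i\psi(\theta_i)\,d\omega^{\otimes d},\qquad\psi=\frac{\psi_0\sin\theta}{\sqrt{\max\{\lambda,\sqrt\kappa\}}},\qquad\psi_0=\frac{2\pi a}{\sqrt{2d}}.$$
By orthonormality, $D^2\,d\omega^{\otimes d}$ is a probability measure on the ordered region, with one-point intensity $\sum_j\varphi_j^2\,d\omega$. Jensen's inequality gives
$$\log(\Gamma Z)\ge\sum_{j=1}^d\int\varphi_j^2\log\psi\,d\omega .$$

Because $1\le\lambda\le\kappa$ and $\sin\theta=\lambda\kappa^{-1/2}\sin\vartheta$, we have two pointwise bounds:
$$\psi\ge\psi_0\,\kappa^{-1/2}\sin\theta,\qquad\psi\ge\psi_0\,\kappa^{-3/4}\sin\vartheta .$$
Use the first for $j\le t$, where $\varphi_j^2\le2$. Use the second for $j>t$, where $\varphi_j^2\le2P$. The logarithms of the sines are nonpositive, and
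$$\int\log\sin\theta\,d\omega=\int P\log\sin\vartheta\,d\omega=-\log2 .$$
We conclude that $\Gamma Z\ge(\psi_0/4)^d\kappa^{-t/2-3m/4}$. Inserting $\Gamma$ from (4),
$$Z\ge2^{-1/2}\Big(\frac\pi{2\sqrt d}\Big)^d\,a^{(m^2+t^2+d+m)/2}\,\rho^{mt-m/2}\,\kappa^{-m^2/2-m-t/2}.$$
Now substitute $a=\kappa\zeta/4$, and use $\zeta\ge\rho$ and $m\le d$:
$$Z\ge2^{-1/2}\Big(\frac\pi{8\sqrt d}\Big)^d\,2^{-m^2-t^2}\,\kappa^{t^2/2}\,\zeta^{(m^2+t^2+d)/2}\,\rho^{mt}.\tag{5}$$

### 5.3 Upper bound on $Z^*$

By (1), $J_n=\prod_{j=0}^{n-1}4^{-j}I_j$, where $I_j=2\cdot4^j/\big((2j+1)\binom{2j}j\big)$. We have $I_0=2$ and
$$\frac{I_j}{I_{j-1}}=\frac{2j}{2j+1}\le\sqrt{\frac j{j+1}} .$$
So $I_j\le2/\sqrt{j+1}$ and $J_n\le2^{2n-n^2}/\sqrt{n!}$. Also $m!\,t!\ge d!/2^d\ge2(d/(2e))^d$. Hence
$$J_mJ_t\le2^{-1/2}\,4^d\,2^{-m^2-t^2}(2e/d)^{d/2}.$$
Together with (5), this gives $Z^*/Z\le(32\sqrt{2e}/\pi)^d\rho^{-mt}\le24^d\rho^{-mt}$. ∎

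## 6 A Matching Preconditioner: Proof of Proposition 3.3

In this section $m=\lceil d/2\rceil$, $t=\lfloor d/2\rfloor$ and $\kappa\ge4$. We first show that most eigenvalues lie near one of the two ends of $[1,\kappa]$ on a logarithmic scale. A polynomial filter then handles the upper group, and a low-rank preconditioner handles what is left.

### 6.1 The spectrum under $\mathcal D$

Put $\delta_j=(j/(e^2d))^2$.

**Lemma 6.1.** *With probability at least $0.98$,*
$$\lambda_{m+j}\ge\kappa\delta_j\quad(N_0\le j\le t),\qquad\lambda_{m+1-j}\le1/\delta_j\quad(N_0\le j\le m).$$

*Proof.* Let $1\le j\le n\le d$. In the density of $\nu_n$, bound $u_l-u_i$ by $u_l$ whenever $i\le j<l$. By (1),
$$\nu_n[u_j\le\delta]\le\delta^{j^2/2}\,\frac{J_j\,J(j,n)}{J_n}=\delta^{j^2/2}\prod_{i=1}^j\frac{(n+i-1)!/(n-i)!}{(j+i-1)!/(j-i)!}.$$
Each numerator is a product of $2i-1$ integers with mean $n$, so it is at most $n^{2i-1}$. Each denominator is the product of the largest $2i-1$ factors of $(j+i-1)!$, so it is at least $(j/e)^{2i-1}$. Hence
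$$\nu_n[u_j\le\delta_j]\le\big(en\sqrt{\delta_j}/j\big)^{j^2}\le e^{-j^2}.$$

Apply Lemma 4.2 with $s=1$, together with Proposition 3.2. Under $\mathcal D$, the law of $(u,u')$ is at most $24^de^{d^2/\sqrt\kappa}$ times $\nu_t\otimes\nu_m$. So the probability that $u_j\le\delta_j$ or $u_j'\le\delta_j$ for some $j\ge N_0$ is at most
$$24^de^{d^2/\sqrt\kappa}\cdot4e^{-N_0^2}=4(24e^{-6})^d<0.02 .$$
Finally, (3) gives $\lambda_{m+j}\ge\kappa u_j$ and $\lambda_{m+1-j}\le1/u_j'$. ∎

From now on, assume that the event of Lemma 6.1 holds.

### 6.2 Filtering

Let $q$ be the Chebyshev polynomial for the interval $[\kappa\delta_N,\kappa]$, of degree $\lceil\delta_N^{-1/2}\log(2\kappa)\rceil$, normalized by $q(0)=1$. Then $|q|\le1$ on $[0,\kappa]$, and $|q|\le1/\kappa$ on $[\kappa\delta_N,\kappa]$. Define
$$g(\lambda)=1+(\lambda-1)q(\lambda)^2,\qquad F=g(A).$$
On $[1,\kappa]$ we have $1\le g(\lambda)\le\lambda$, and on $[\kappa\delta_N,\kappa]$ we have $g\le2$. In particular,
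$$I\preceq F\preceq A\preceq\kappa F.\tag{6}$$
A product with $F$ costs $O(Ld/N)$ queries. Since $g(0)=0$, the vector $Fx_\star$ is a polynomial in $A$ applied to $b$, and it can be computed at the same cost. The solver will work with the system $Fx=Fx_\star$.

Let $\phi_1\ge\dots\ge\phi_d$ be the eigenvalues of $F$, and let $N\le j\le m$. By Lemma 6.1, $g(\lambda_i)>1/\delta_j$ is possible only for $m+2-j\le i\le m+N-1$. There are at most $2j-2$ such indices, so $\phi_{2j-1}\le1/\delta_j$. Therefore
$$\phi_i\le(2e^2d/i)^2\qquad(2N\le i\le d).\tag{7}$$

### 6.3 The advice and the solver

We use [12, Theorem 10.6], which states the following. Let $X\in\mathbb R^{d\times d}$ have singular values $s_1\ge s_2\ge\cdots$, and let $r,p\ge2$ with $r+p\le d$. Let $\Omega$ be a $d\times(r+p)$ standard Gaussian matrix, and let $\Pi$ be the orthogonal projector onto the range of $X\Omega$. Then
$$\mathbb E\|(I-\Pi)X\|\le\Big(1+\sqrt{\frac r{p-1}}\Big)s_{r+1}+\frac{e\sqrt{r+p}}p\Big(\sum_{i>r}s_i^2\Big)^{1/2}.$$

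Take $X=F^{1/2}$ and $r=p=2N$, with $\Omega$ drawn from the seed. By (7), the right side is $O(d/N)$. Let the columns of $U$ be an orthonormal basis of the range of $\Omega$, and put
$$\hat F=F^{1/2}\Pi F^{1/2}=FU(U^\top FU)^{-1}U^\top F .$$
Then $0\preceq\hat F\preceq F$ and $\tau:=\|F-\hat F\|=\|(I-\Pi)F^{1/2}\|^2$. By Markov's inequality, $\tau=O(d^2/N^2)$ with probability at least $0.9$.

The matrix $R=I+\hat F$ satisfies $\frac12R\preceq F\preceq(1+\tau)R$. By the Woodbury identity,
$$R^{-1}=I-FU\,Y\,U^\top F,\qquad Y=\big(U^\top(F+F^2)U\big)^{-1}.$$
The matrix $Y$ has order $4N$ and norm at most $1/2$. The advice is a symmetric entrywise rounding $\tilde Y$ of $Y$ with $\|\tilde Y-Y\|\le1/(4\kappa^3)$. This takes at most $C_1N^2L$ bits.

Let $M=I-FU\tilde YU^\top F$. The solver knows $U$ from the seed, so it can apply $M$ with two products with $F$. We have $\|M-R^{-1}\|\le1/(4\kappa)$ and $R^{-1}\succeq I/(2\kappa)$. Hence $\frac12R^{-1}\preceq M\preceq\frac32R^{-1}$, and
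$$\operatorname{cond}(M^{1/2}FM^{1/2})\le6(1+\tau)=O(d^2/N^2).$$

Run CG on $Fx=Fx_\star$ with preconditioner $M$. After $O((d/N)\log(\kappa/\epsilon))$ iterations, the relative error in the $F$-norm is at most $\epsilon/\sqrt\kappa$. By (6), this gives $\operatorname{err}\le\epsilon$. Each iteration uses three products with $F$, so the total is $O((d/N)^2L^2\log(1/\epsilon))$ queries. The success probability is at least $0.98\cdot0.9>2/3$. ∎
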